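# The exact worst-case delay of subsolution-based feedback for the Brockett integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-infinite programming approach to minimal time control computes a polynomial subsolution $V(t,x)$ of the Hamilton-Jacobi-Bellman (HJB) equation, then steers along the steepest descent of $V$. We ask how fast the best such closed loop can bring a whole set of initial states to the target. We answer exactly for the Brockett integrator with one nonholonomic coordinate, in any dimension, with controls in the Euclidean unit ball and inactive state constraints. Let $B_s$ be the set of states that can reach the origin in time $s$, and let $0<r\le\tau/2$. Every state of $B_\tau$ can reach the target $B_r$ in time $\tau-r$. We prove that the infimum, over all $C^1$ functions $V$, of the worst hitting time among closed-loop trajectories from $B_\tau$ is $\sqrt2\,\tau-r$. The lower bound also holds for every continuous time-varying feedback. The infimum is approached by polynomials that are feasible and nearly optimal in the semi-infinite programs. The same formula holds asymptotically, as $\tau\to0$ with $r/\tau$ fixed, for smooth driftless systems with $n-1$ independent controls and a transversal bracket at the origin. For the Brockett integrator, we also show that continuous motion planners lose the sharp factor $\sqrt2$.

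## 1. Introduction

### 1.1. Motivation and related works

The minimal time needed to reach a target is the supremum of the values of smooth HJB subsolutions [16]. Polynomial subsolutions can be computed by semidefinite programming [11] or, as Oustry and Tacchi showed, by semi-infinite programming [13]. A computed function $V$ also defines a closed loop, whose performance is analyzed in [10, 13]. When the value function is a $C^2$ subsolution, suitable polynomials give closed loops that are arbitrarily close to time-optimal [13, Sect. 4.3].

This regularity fails for the Brockett integrator. Yet on a nonlinear variant of that system, the closed loop of [13, Sect. 5.3] performs very well from the tested initial state. A feedback is meant to serve many initial states, which leads to our question: *how long a horizon does the best $V$ need in order to serve all the states whose minimal time is below a given bound?*

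The known results on this system do not settle the question. Continuous stationary feedback cannot stabilize it [6], and neither can upper semicontinuous convex-valued stationary feedback [15]. These obstructions do not apply here, since $V$ depends on time and smooth time-varying feedback does stabilize the system [9]. Nearly minimal time is achievable with hybrid feedback [14], or with Carathéodory solutions of discontinuous patchy feedback [2]. These two works are the closest to ours, and our result measures what their switching gains. The conflict between continuity and optimality of motion planners is discussed qualitatively in [5], for Riemannian manifolds. A different quantitative form of Brockett's condition, related to feedback gains, is studied in [7]. We know of no earlier determination of the time lost by continuous time-varying feedback for this system.

### 1.2. Contribution

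Throughout, the controls lie in the Euclidean unit ball and the state constraints are inactive. In the first three items, the initial set is $B_\tau$ and the target is $B_r$, with $0<r\le\tau/2$.

- For the Brockett integrator, every convex-valued feedback with closed graph has worst-case hitting time at least $\sqrt2\,\tau-r$ (Theorem 3.2). This covers the closed loop of every $V\in C^1$.
- For the same system, this bound is approached by polynomial subsolutions that also approximate the minimal time uniformly on $B_\tau$ (Theorem 4.3).
- For smooth driftless systems with $n-1$ independent controls and a transversal bracket at the origin, the formula holds asymptotically in small time (Theorem 5.1).
- For the Brockett integrator with a point target, the infimum over continuous motion planners of the worst ratio between travel time and minimal time is $\sqrt2$ (Theorem 5.2).

### 1.3. Mathematical notation

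We write $|\cdot|$ for the Euclidean norm, $a_+=\max(a,0)$, and $\star$ for convolution. Smooth means $C^\infty$. For a matrix field $G(x)$, we set $\nabla_GV=G(x)^\top\nabla_xV$. The Fourier coefficients of $h\in L^2([0,1],\mathbb C)$ are $\hat h(l)=\int_0^1h(s)e^{-2\pi ils}ds$.

## 2. Problem statement and value function

### 2.1. Definition of the minimal time control problem

We work on $\mathbb R^n$ with the system

$$\dot x=G(x)u,\qquad u\in U=\{u\in\mathbb R^m:|u|\le1\},\tag{2.1}$$

where $G$ is smooth and globally Lipschitz. Since $U=-U$, trajectories can be reversed in time. Since $U$ is convex, a bounded sequence of trajectories on a compact interval has a subsequence converging uniformly to a trajectory, with weak convergence of the controls.

Let $\rho(x)$ be the minimal time from $x$ to the origin, and let $B_s=\{\rho\le s\}$.

**Assumption 1.** The function $\rho$ is finite and continuous.

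This assumption is in force throughout. By the Chow-Rashevskii theorem, it holds when the columns of $G$ are bracket generating. The sets $B_s$ are then compact, and every trajectory satisfies

$$|\rho(x(t))-\rho(x(s))|\le|t-s|.\tag{2.2}$$

We fix $0<r<\tau$ and take the target $K=B_r$. The minimal time from $x$ to $K$ is $v(x)=(\rho(x)-r)_+$. For a horizon $T\ge\tau-r$, we take a compact constraint set $X\supset B_{\tau+T}$, so that no trajectory from $B_\tau$ leaves $X$ before time $T$.

For $x_0\in B_\tau$, the semi-infinite program $(R_d)$ of [13] maximizes $V(0,x_0)$ over the polynomials of degree at most $d$ such that

$$\partial_tV+1+\nabla_GV^\top u\ge0\ \text{ on }[0,T]\times X\times U,\qquad V\le0\ \text{ on }[0,T]\times K.\tag{2.3}$$

Its value is at most $v(x_0)$. As noted in [13, Sect. 2.3], if $V$ violates (2.3) by at most $\eta$, then $V+\eta(t-1-T)$ satisfies (2.3).

### 2.2. Closed loops and their worst-case hitting time

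The closed loop associated in [13] with $V\in C^1(\mathbb R^{n+1})$ is

$$\dot x=G(x)u,\qquad u(t)\in\mathcal U_V(t,x(t)),\qquad \mathcal U_V(t,x)=\underset{u\in U}{\operatorname{argmin}}\ \nabla_GV(t,x)^\top u.\tag{$CL_V$}$$

We call *regular feedback* a set-valued map $\mathcal K$ from $\mathbb R^{n+1}$ to $U$ with closed graph and nonempty convex values. Its trajectories are those with $u(t)\in\mathcal K(t,x(t))$ a.e. The maps $\mathcal U_V$ are regular. So are the continuous maps $k:\mathbb R^{n+1}\to U$ and the Krasovskii regularizations of discontinuous ones.

The *worst-case hitting time* of $\mathcal K$ is

$$\Theta(\mathcal K)=\inf\{S\ge0:\ \text{every trajectory of }\mathcal K\text{ on }[0,S]\text{ with }x(0)\in B_\tau\text{ meets }K\}.$$

As in the guarantees of [13, Sect. 4.2], all closed-loop trajectories count. Let $\Theta_{\rm reg}(\tau,r)$ be the infimum of $\Theta$ over regular feedbacks, and let $\Theta_{\rm pol}(\tau,r)$ be the infimum of $\Theta(\mathcal U_V)$ over polynomials $V$. Clearly $\Theta_{\rm reg}\le\Theta_{\rm pol}$.

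### 2.3. The Brockett integrator and its value function

By *Brockett integrator* we mean any system

$$\dot\xi=u,\qquad\dot z=(M\xi)^\top u,\qquad(\xi,z)\in\mathbb R^m\times\mathbb R,$$

where the matrix $M$ is not symmetric. Subtracting $\frac12\xi^\top M\xi$ from $z$ makes $M$ skew-symmetric. After an orthogonal change of $\xi$ and $u$ and a scaling of $z$, the system reads

$$\dot w_j=u_j\quad(1\le j\le p),\qquad\dot y=u_0,\qquad\dot z=2\pi\sum_{j=1}^p\alpha_j\operatorname{Im}(\bar w_ju_j).\tag{2.4}$$

Here $x=(w,y,z)\in\mathbb C^p\times\mathbb R^{m-2p}\times\mathbb R$ and $1=\alpha_1\ge\dots\ge\alpha_p>0$. The change of variables and its inverse are polynomial, so we may work with (2.4). This system is bracket generating. The dilations $\Delta_\lambda x=(\lambda w,\lambda y,\lambda^2z)$ satisfy $\rho\circ\Delta_\lambda=\lambda\rho$.

We define

$$\kappa(\mu)=\pi\mu\cot\pi\mu=1-\sum_{l\ge1}\frac{2\mu^2}{l^2-\mu^2},\qquad\phi_\nu(x)=\nu z+\sum_j\kappa(\alpha_j\nu)|w_j|^2+|y|^2.$$

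On $(-1,1)$, the function $\kappa$ is even, $\kappa\le1$ and $\kappa''<0$. It tends to $-\infty$ at both ends.

By reparametrization and the Cauchy-Schwarz inequality, $\rho(x)^2$ is the least energy $E(u)=\int_0^1|u|^2$ of a control $u\in L^2([0,1],\mathbb R^m)$ steering $0$ to $x$. For any control steering $0$ to $x$, Lemma A.3 gives

$$E(u)=\phi_\nu(x)+\int_0^1|u_0-y|^2+\sum_{j=1}^p\sum_{l\ne0}\Big(1-\frac{\alpha_j\nu}l\Big)\Big|\hat u_j(l)+\frac{\alpha_j\nu}{l-\alpha_j\nu}w_j\Big|^2,\tag{2.5}$$

provided that no $\alpha_j\nu$ is a nonzero integer.

A *spiral of parameter $\nu$* is a control with $u_0$ constant and $u_j(s)=b_je^{2\pi i\alpha_j\nu s}$. For $|\nu|<1$, the last two terms of (2.5) are nonnegative, and they vanish exactly for these spirals. For such $\nu$, there is one spiral for each prescribed endpoint $(w,y)$.

The next two propositions are known [3, 12]. We prove them in the form that we need.

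**Proposition 2.1.** *For the system (2.4), $\rho(x)^2=\sup_{|\nu|<1}\phi_\nu(x)$. In particular, $\rho(0,0,z)=\sqrt{|z|}$, $\rho(w,y,0)=|(w,y)|$, and*

$$\rho(w,y,z+h)^2\le\rho(w,y,z)^2+|h|.\tag{2.6}$$

*Proof.* Eq. (2.5) gives $\rho^2\ge\sup\phi_\nu$.

If $w_1\ne0$, the supremum is attained at some $\nu\in(-1,1)$. The spiral of parameter $\nu$ with endpoint $(w,y)$ reaches a point $x'=(w,y,z')$ with energy $\phi_\nu(x')$. By (2.5), $\nu$ also maximizes $\phi_\cdot(x')$. The derivatives of $\phi_\cdot(x)$ and $\phi_\cdot(x')$ both vanish at $\nu$, and they differ by $z-z'$. Hence $x'=x$ and $\rho(x)^2\le\phi_\nu(x)$.

If $w_1=0$, replacing $w_1$ by $\varepsilon$ increases the supremum by at most $\varepsilon^2$. We conclude by continuity of $\rho$. ∎

**Proposition 2.2.** *Assume $m=2p$, so that $x=(w,z)$. Let $\Sigma$ be the set of points where the supremum in Proposition 2.1 is not attained.*

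1. *The set $\Sigma\cup\{0\}$ is closed. On its complement, $\rho$ is smooth and $|\nabla_G\rho|=1$.*
2. *If $c=(w,z)\in\Sigma$, then $w_1=0$, $z\ne0$, and $\rho(w,z+h\operatorname{sign}z)^2=\rho(c)^2+h$ for all $h\ge0$.*
3. *Every trajectory with $x(0)=c\in\Sigma$ satisfies $\rho(x(t))<\rho(c)+t$ for all $t>0$.*

*Proof.* If $x\ne0$ and the supremum is attained, then $w\ne0$, so $\partial^2_\nu\phi_\nu(x)<0$. By the implicit function theorem, the maximizer exists and is smooth near $x$, so $\rho$ is smooth there. Eq. (2.2) gives $|\nabla_G\rho|\le1$. Equality holds because $\rho$ grows at unit rate along the optimal spiral run at unit speed. This proves 1.

At $c\in\Sigma$, the derivative $\partial_\nu\phi_\nu(c)$ never vanishes, and it equals $z$ at $\nu=0$. Thus $z\ne0$. By the symmetry $(w,z)\mapsto(\bar w,-z)$, we may assume $z>0$. Then $\phi_\nu(c)$ increases with $\nu$. This forces $w_j=0$ whenever $\alpha_j=1$, and gives $\rho(c)^2=\lim_{\nu\to1}\phi_\nu(c)$. Adding $\nu h$ proves 2.

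For 3, we first note that every control of least energy is a spiral with $|\nu|\le1$. If its endpoint is not in $\Sigma$, this follows from (2.5) at the maximizer. If its endpoint is in $\Sigma$, say with $z>0$, we let $\nu\to1$ in (2.5). Each term of the double sum tends to zero, which yields $u_j(s)=b_je^{2\pi i\alpha_js}$ for all $j$.

Suppose now that $\rho(x(t))=\rho(c)+t$ with $t>0$. Then $c$ is reached at a time $s_0<1$ along a least-energy path from $0$ to $x(t)$. After rescaling, $c$ is the endpoint of a spiral of parameter $s_0\nu\in(-1,1)$. By (2.5), this parameter maximizes $\phi_\cdot(c)$, contrary to $c\in\Sigma$. ∎

## 3. A lower bound on the worst-case hitting time

### 3.1. A criterion for general systems

A smooth closed loop can be solved backward in time, so at each time some trajectory passes through any given point. We choose a point that is too far from the target, and show that the trajectory through it started in $B_\tau$. A connectedness argument excludes an earlier visit to the target.

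**Proposition 3.1.** *Let $L>\tau$, and let $c:[0,1]\to B_L$ be a continuous path with $\rho(c(1))=L$. Assume that*

- *(a) $2\rho(c(\theta))>L-\tau+2r$ for all $\theta$;*
- *(b) every trajectory of duration $L-\rho(c(0))$ issued from $c(0)$ ends in $\{\rho<\tau\}$.*

*Then $\Theta_{\rm reg}(\tau,r)\ge L-r$.*

*Proof.* Suppose that $\Theta(\mathcal K)<S<L-r$ for a regular feedback $\mathcal K$. We choose $r'>r$ such that $S<L-r'$ and (a) still holds with $r'$ in place of $r$. By Lemma A.1, there is a smooth feedback $k$ all of whose trajectories from $B_\tau$ meet $B_{r'}$ during $[0,S]$.

Let $t_\theta=L-\rho(c(\theta))$, and let $x_\theta$ be the trajectory of $k$ with $x_\theta(t_\theta)=c(\theta)$. By continuous dependence, the sets

$$I_1=\{\theta:\ x_\theta([0,t_\theta])\cap B_{r'}\ne\emptyset\},\qquad I_2=\{\theta:\ \rho(x_\theta(0))\ge\tau\}$$

are closed.

They cover $[0,1]$. Indeed, if $\theta$ is in neither set, then $x_\theta$ starts in $B_\tau$ and avoids $B_{r'}$ on $[0,t_\theta]$. For $t_\theta\le t\le S$, Eq. (2.2) gives $\rho(x_\theta(t))\ge L-t>r'$. This contradicts the choice of $k$.

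They are disjoint. Indeed, if $\theta$ is in both, Eq. (2.2) gives $t_\theta\ge(\tau-r')+(\rho(c(\theta))-r')$, which contradicts (a).

Finally, $1\in I_2$ because $t_1=0$, whereas $0\notin I_2$ by (b) and time reversal. This contradicts the connectedness of $[0,1]$. ∎

### 3.2. Application to the Brockett integrator

**Theorem 3.2.** *For the Brockett integrator and $0<r\le\tau/2$, every regular feedback satisfies $\Theta(\mathcal K)\ge\sqrt2\,\tau-r$.*

*Proof.* Let $\tau<L<\sqrt2\,\tau$, and let $c$ run along the $z$-axis from $z=\tau^2/2$ to $z=L^2$. Condition (a) holds because

$$2\rho(c(\theta))\ge\sqrt2\,\tau>L\ge L-\tau+2r.$$

The dynamics do not depend on $z$, so a trajectory issued from $c(0)$ is a vertical translate of a trajectory issued from $0$. By (2.6), after a time $L-\tau/\sqrt2$ it satisfies

$$\rho^2\le(L-\tau/\sqrt2)^2+\tau^2/2<\tau^2.$$

This is (b). We apply Proposition 3.1 and let $L\to\sqrt2\,\tau$. ∎

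Since $\sqrt2\,\tau-r>\sqrt2(\tau-r)$, every closed loop $(CL_V)$ has a trajectory that is more than $\sqrt2$ times slower than the optimal one from the same state.

**Remark 1.** The absence of a duality gap for smooth subsolutions has no counterpart for supersolutions. Let $W\in C^1$ satisfy $W\ge0$ and $\partial_tW+1-|\nabla_GW|\le0$ for $t\ge0$ and $x\notin K$. Integrating along $(CL_W)$ gives $\Theta(\mathcal U_W)\le\max_{B_\tau}W(0,\cdot)$. In the setting of Theorem 3.2, this maximum is therefore at least $\sqrt2\,\tau-r$, although $\max_{B_\tau}v=\tau-r$.

## 4. Polynomial subsolutions approaching the lower bound

### 4.1. From a Lipschitz feedback to a near-optimal subsolution

As in converse Lyapunov theory (see [8]), we encode a feedback in a smooth function. The additional point here is that the feedback only matters where $\rho(x)+t>\tau$, while the lower bound on the minimal time only involves the region $\rho(x)+t\le\tau$. One polynomial can therefore serve both purposes.

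**Proposition 4.1.** *For the system (2.1), let $k$ be a locally Lipschitz feedback whose trajectories with $x(0)\in B_\tau$ satisfy $\rho(x(S))<r$. Let $T\ge S$, let $X\supset B_{\tau+T}$ be compact, and let $\varepsilon>0$. Then there is a polynomial $V$ satisfying (2.3) such that*

- *$V(0,x)\ge v(x)-\varepsilon$ for all $x\in B_\tau$;*
- *every trajectory of $(CL_V)$ with $x(0)\in B_\tau$ satisfies $x(S)\in K$.*

*Proof.* Mollifying $k$ preserves the constraint $k\in U$ and, at a small enough scale, the hypothesis. We may thus assume that $k$ is smooth. Let $\Phi_{t,s}$ be its flow from time $t$ to time $s$. We take a smooth $\psi\ge0$ equal to $0$ on the compact set $\Phi_{0,S}(B_\tau)$ and to $1$ on $\{\rho\ge r\}$, and we set $W(t,x)=\psi(\Phi_{t,S}(x))$. This function is constant along the flow, so

$$\partial_tW=-\nabla_GW^\top k\le|\nabla_GW|.\tag{4.1}$$

Let $Z=\{(t,x):t\ge0,\ \rho(x)+t\le\tau\}$. For $(t,x)\in Z$, Eq. (2.2) gives $\Phi_{t,0}(x)\in B_\tau$. Hence $W=0$ on $Z$. Since $W\ge0$, all its first derivatives vanish on $Z$ as well.

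Set $\eta=\varepsilon/(3(2+T))$. Lemma A.2 gives a smooth $\tilde v$ with $|\tilde v-v|\le\eta$ and $|\nabla_G\tilde v|\le1+\eta$ on $X$. Let $F$ be smooth, with $0\le F'\le1$, $F(s)=s$ for $s\le\tau-r-2\eta$, and $F'(s)=0$ for $s\ge\tau-r-\eta$. We define

$$V_0(t,x)=F(\tilde v(x)+t)-t.$$

On $[0,T]\times X\times U$,

$$\partial_tV_0+1+\nabla_GV_0^\top u=F'(\tilde v+t)\,(1+\nabla_G\tilde v^\top u)\ge-\eta.$$

Moreover, $V_0\le\eta$ on $[0,T]\times K$, and $V_0(0,\cdot)\ge v-2\eta$ on $B_\tau$. On $([0,T]\times X)\setminus Z$ we have $\tilde v+t>\tau-r-\eta$, so $\nabla_xV_0=0$ there.

We choose $\gamma>0$ so small that $V_1=V_0+\gamma W$ violates (2.3) by at most $2\eta$. We then choose $\delta\in(0,\eta/2]$ with $2\delta S<\gamma$. By polynomial approximation in $C^1$, there is a polynomial $P$ such that $|P-V_1|$, $|\partial_t(P-V_1)|$ and $|\nabla_G(P-V_1)|$ are at most $\delta$ on $[0,T]\times X$. The polynomial

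$$V=P+3\eta(t-1-T)$$

satisfies (2.3), and $V(0,\cdot)\ge v-3\eta(2+T)=v-\varepsilon$ on $B_\tau$.

Consider a trajectory of $(CL_V)$ from $B_\tau$. It stays in $X$ on $[0,S]$. Outside $Z$ we have $|\nabla_GV-\gamma\nabla_GW|\le\delta$ and $\nabla_GV^\top u=-|\nabla_GV|$. Therefore

$$\gamma\nabla_GW^\top u\le-\gamma|\nabla_GW|+2\delta.$$

By (4.1), $\frac d{dt}W(t,x(t))\le2\delta/\gamma$ outside $Z$. On $Z$ this derivative is zero. As $W(0,x(0))=0$, we get $\psi(x(S))\le2\delta S/\gamma<1$, so $x(S)\in K$. ∎

### 4.2. Construction of the feedback

The construction is guided by the following picture. From the point $(0,0,\tau^2)$, the optimal paths are circles of length $\tau$, and their initial direction is arbitrary. No continuous choice of this direction is compatible with the optimal paths from nearby states. We therefore allow a first circle of length $\ell$ in a fixed direction, followed by an optimal circle of length $\sigma$. These lengths satisfy $\ell^2+\sigma^2=\tau^2$, so $\ell+\sigma\le\sqrt2\,\tau$. The difficulty is to obtain this bound with a single feedback, and it is easier to handle in reversed time.

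**Proposition 4.2.** *For the Brockett integrator, let $0<r<\tau$ and $S>\sqrt2\,\tau-r$. There is a locally Lipschitz feedback whose trajectories with $x(0)\in B_\tau$ satisfy $\rho(x(S))<r$.*

*Proof.* Let $L=S+r>\sqrt2\,\tau$. It suffices to find a locally Lipschitz feedback $k(s,x)$ whose trajectories satisfy

$$\rho(x(r))\ge r\quad\Longrightarrow\quad\rho(x(L))>\tau.\tag{4.2}$$

The feedback $-k(L-t,x)$ then has the required property. In the first two steps we assume $m=2p$.

*Step 1: a feedback that expels the points of $\Sigma$.* We construct a smooth feedback $g$ with the following property.

> $(\ast)$ If $c\in\Sigma$ and $\sigma=\rho(c)\in[r,L]$, the trajectory of $g$ with $x(\sigma)=c$ satisfies $\rho(x(L))>\tau$.

We choose $L'>L$ with $L'/\sqrt2-(L'-L)>\tau$, and we consider the plane curve

$$\Gamma(\theta)=e^{i\pi\theta}\frac{\sin\pi\theta}{\pi(1-\theta)},\qquad0\le\theta\le L/L'.$$

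We have $\Gamma(0)=0$ and $\Gamma'(0)=1$. For $\theta>0$, the point $\Gamma(\theta)$ is nonzero with argument $\pi\theta$. Hence $\Gamma$ is a compact embedded arc, and there is a smooth $\vartheta:\mathbb C\to\mathbb R$ with $\vartheta(\Gamma(\theta))=\theta$. For $s<L'$, we set

$$g^+(s,w_1)=\exp\Big(2\pi i\,\vartheta\Big(\frac{w_1}{L'-s}\Big)\Big),\qquad g^-(s,w_1)=\overline{g^+(s,\bar w_1)}.$$

By Proposition 2.2, $|z|\ge z_0>0$ on the compact set $\Sigma\cap\{r\le\rho\le L\}$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $z\ge z_0$ and to $0$ for $z\le-z_0$. We define

$$g=\big(\zeta(z)g^++(1-\zeta(z))g^-,\,0,\dots,0\big)$$

for $s\le L$, and cut it off smoothly between $L$ and $L'$.

To check $(\ast)$, take $c=(w,z)\in\Sigma$, with $z>0$ by symmetry. Recall that $w_1=0$. Put $\ell=L'-\sigma$ and $\theta(s)=(s-\sigma)/\ell$, and apply from $c$ the control $u=(e^{2\pi i\theta(s)},0,\dots,0)$ on $[\sigma,L']$. Then

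$$w_1(s)=\frac\ell\pi e^{i\pi\theta}\sin\pi\theta,\qquad\dot z(s)=2\ell\sin^2\pi\theta\ge0.$$

For $s\le L$, we have $\theta\le L/L'$ and $w_1(s)=(L'-s)\Gamma(\theta)$. The control thus coincides with $g(s,x(s))$, and this curve is the trajectory of $g$ on $[\sigma,L]$.

At time $L'$ the curve reaches $(w,z+\ell^2)$. Proposition 2.2(2) gives

$$\rho(x(L'))=\sqrt{\sigma^2+\ell^2}\ge L'/\sqrt2.$$

By (2.2) and the choice of $L'$, we obtain $\rho(x(L))>\tau$.

*Step 2: gluing with the optimal feedback.* For $\delta>0$, we take two smooth functions with values in $[0,1]$:

- $\beta_\delta(x)$ vanishes near $\Sigma\cup\{0\}$, and equals $1$ at Euclidean distance at least $\delta$ from this set;
- $\chi_\delta(s,x)$ equals $1$ where $s-\rho(x)\le\delta$, and $0$ where $s-\rho(x)\ge2\delta$.

By Proposition 2.2(1),

$$k_\delta=\chi_\delta\,\beta_\delta\,\nabla_G\rho+(1-\chi_\delta)\,g$$

is a smooth feedback with values in $U$. We claim that it satisfies (4.2) for small $\delta$.

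Otherwise, along a sequence $\delta\to0$, there are trajectories $x_\delta$ of $k_\delta$ with $\rho(x_\delta(r))\ge r$ and $\rho(x_\delta(L))\le\tau$. By (2.2), the lag $\Lambda_\delta(s)=s-\rho(x_\delta(s))$ is nondecreasing. It satisfies $\Lambda_\delta(r)\le0$ and $\Lambda_\delta(L)\ge L-\tau>\delta$. Let $\sigma_\delta$ be the first time at which $\Lambda_\delta=\delta$.

The point $x_\delta(\sigma_\delta)$ is within distance $\delta$ of $\Sigma\cup\{0\}$. If it were not, we would have $k_\delta=\nabla_G\rho$ along the trajectory just before $\sigma_\delta$. The lag would then be constant there, contradicting the definition of $\sigma_\delta$.

The trajectories stay in $B_{\tau+L}$. After extraction, $x_\delta$ converges uniformly to a trajectory $x$, and $\sigma_\delta\to\sigma\in[r,L]$. The point $c=x(\sigma)$ satisfies $\rho(c)=\sigma>0$, so $c\in\Sigma$.

Fix $s\in(\sigma,L]$. Proposition 2.2(3) gives $s-\rho(x(s))>0$. For small $\delta$, we therefore have $\Lambda_\delta\ge2\delta$ at time $s$, and by monotonicity on all of $[s,L]$. Thus $x_\delta$, and hence $x$, is a trajectory of $g$ on $[s,L]$. Letting $s\to\sigma$, we see that $x$ is the trajectory of $g$ through $(\sigma,c)$; this is trivially true if $\sigma=L$. Property $(\ast)$ gives $\rho(x(L))>\tau$, whereas $\rho(x(L))\le\tau$ by passage to the limit. This proves the claim.

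*Step 3: the case $m>2p$.* By Proposition 2.1, $\rho^2=\rho_0(w,z)^2+|y|^2$, where $\rho_0$ is the minimal time function of the system without $y$. Let $k$ satisfy (4.2) for that system. Let $\zeta_1:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,\tau/L]$, with compact support in $[0,1)$. For $s\in[r,L]$, we put $a=|y|/s$ and $b=\sqrt{(1-a^2)_+}$, and we use

$$u_0=\frac y{\max(s,|y|)},\qquad(u_1,\dots,u_p)=\zeta_1(a)\,b\,k\big(s,w/b,z/b^2\big).$$

The second expression is understood as $0$ for $a\ge1$. This feedback is locally Lipschitz with values in $U$, and we extend it by freezing $s$ outside $[r,L]$.

If $|y(r)|\ge r$, then $|y|$ grows at unit rate, and $|y(L)|\ge L>\tau$. Otherwise $a$ is constant along the trajectory. If $a>\tau/L$, then $|y(L)|=aL>\tau$. If $a\le\tau/L$, then $(w/b,z/b^2)$ is a trajectory of $k$, and $\rho(x(r))\ge r$ implies that it starts in $\{\rho_0\ge r\}$. Hence

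$$\rho(x(L))^2>b^2\tau^2+a^2L^2\ge\tau^2.$$

This proves (4.2) in all cases. ∎

### 4.3. The exact worst-case hitting time

**Theorem 4.3.** *For the Brockett integrator and $0<r\le\tau/2$,*

$$\Theta_{\rm reg}(\tau,r)=\Theta_{\rm pol}(\tau,r)=\sqrt2\,\tau-r.$$

*Moreover, let $T\ge S>\sqrt2\,\tau-r$, let $X\supset B_{\tau+T}$ be compact, and let $\varepsilon>0$. There is a polynomial $V$ with $\Theta(\mathcal U_V)\le S$ that is feasible and $\varepsilon$-optimal in $(R_d)$, for every $d\ge\deg V$ and every $x_0\in B_\tau$.*

*Proof.* Propositions 4.1 and 4.2 give the polynomial. It is $\varepsilon$-optimal because the value of $(R_d)$ is at most $v(x_0)$. Theorem 3.2 gives the matching lower bound. ∎

The unavoidable delay is thus $(\sqrt2-1)\tau$. It depends neither on the dimension, nor on the matrix $M$, nor on $r\in(0,\tau/2]$.

## 5. Extensions to nonlinear systems and to motion planners

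### 5.1. Nonlinear systems in small time

**Theorem 5.1.** *Consider (2.1) under Assumption 1, with $m=n-1$. Assume that $G(0)$ has rank $m$, and that the Lie bracket of two columns of $G$, evaluated at $0$, is not in the range of $G(0)$. Then, for every $a\in(0,1/2]$,*

$$\lim_{\tau\to0}\frac{\Theta_{\rm reg}(\tau,a\tau)}\tau=\lim_{\tau\to0}\frac{\Theta_{\rm pol}(\tau,a\tau)}\tau=\sqrt2-a.$$

*Proof.* In suitable linear coordinates, the system reads

$$\dot\xi=u+O(|x|),\qquad\dot z=(M\xi)^\top u+O(|z|+|\xi|^2).$$

The bracket condition says that $M$ is not symmetric. The change of variables of Sect. 2.3 turns this system into (2.4), with remainders of the same orders.

We rescale space by $\Delta_{1/\tau}$ and time by $1/\tau$. The rescaled dynamics differ from (2.4) by $O(\tau)$ on compact sets. By Gronwall's lemma, their trajectories converge to those of (2.4) on bounded time intervals. This holds uniformly over controls and bounded sets of initial states, and also under any fixed locally Lipschitz feedback.

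The rescaled minimal time function is $\rho^\tau=\tau^{-1}\rho\circ\Delta_\tau$. Our coordinates are privileged, and (2.4) is the nilpotent approximation of the system at $0$. The tangent cone theorem [4, Sect. 7] states that, in this situation, $\rho^\tau$ converges uniformly on compact sets to the minimal time function $\rho^0$ of (2.4).

For the lower bound, fix $L\in(1,\sqrt2)$. For small $\tau$, let $c$ follow the $z$-axis from $z=1/2$ up to the first point where $\rho^\tau=L$, which occurs before $z=2$. On this path,

$$2\rho^\tau\ge\sqrt2-o(1)>L\ge L-1+2a.$$

Every trajectory of duration $L-\rho^\tau(c(0))$ issued from $c(0)$ ends at a point where

$$(\rho^\tau)^2\le\tfrac12+(L-1/\sqrt2)^2+o(1)<1.$$

Proposition 3.1 gives $\Theta_{\rm reg}(\tau,a\tau)\ge(L-a)\tau$ for small $\tau$.

For the upper bound, fix $S>\sqrt2-a$, and choose $\eta\in(0,a)$ with $S>\sqrt2(1+\eta)-(a-\eta)$. Proposition 4.2 gives a feedback for (2.4) that sends $\{\rho^0\le1+\eta\}$ into $\{\rho^0<a-\eta\}$ in time $S$. For small $\tau$, we have $\{\rho^\tau\le1\}\subset\{\rho^0\le1+\eta\}$, by convergence of the trajectories issued from $0$. The same feedback, applied to the rescaled system, then sends $\{\rho^\tau\le1\}$ into $\{\rho^\tau<a\}$ in time $S$. Proposition 4.1 gives $\Theta_{\rm pol}(\tau,a\tau)\le S\tau$. ∎

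### 5.2. Controllers that remember the initial state

The proof of Theorem 3.2 uses the flow of the closed loop, so it does not apply to controllers with memory. We now show that continuity alone forces the same constant.

A *continuous planner* assigns to each $x$ a trajectory $\gamma_x:[0,S_x]\to\mathbb R^n$ from $x$ to $0$, in such a way that the path $s\mapsto\gamma_x(S_xs)$ depends continuously on $x$ in $C^0([0,1],\mathbb R^n)$. These trajectories may cross each other.

The lower bound below is a min-max argument. Its critical level is that of a circle traversed twice, in line with the Morse theory of horizontal path spaces developed in [1].

**Theorem 5.2.** *For the Brockett integrator, the infimum over continuous planners of $\sup_{x\ne0}S_x/\rho(x)$ equals $\sqrt2$.*

*Proof.* Suppose that a continuous planner has $S_x<\sqrt2$ whenever $\rho(x)=1$. For $e$ in the closed unit ball of $\mathbb C^p$, let $x(e)$ be the dilate of $(e,0,1-|e|)$ with $\rho(x(e))=1$. Reversing and rescaling $\gamma_{x(e)}$ gives a control $u$ on $[0,1]$ that steers $0$ to $x(e)$, with $E(u)<2$. We define

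$$N(e)=\big(\hat u_j(0)-\hat u_j(1)\big)_{1\le j\le p}\in\mathbb C^p.$$

Integration by parts shows that $N$ is continuous.

If $|e|=1$, then $x(e)=(e,0,0)$. Hence $\hat u_j(0)=e_j$, and $\sum_j|\hat u_j(1)|^2\le E(u)-1<1$. It follows that $\operatorname{Re}\langle N(e),e\rangle>0$ on the unit sphere. By Brouwer's theorem, $N$ vanishes at some $e$.

Write $x(e)=(w,0,z)$ for this $e$, so that $z\ge0$ and $\hat u_j(1)=w_j$. Take $\nu\in(0,1)$ such that no $\mu_j=2\nu\alpha_j$ equals $1$, and apply (2.5) with parameter $2\nu$. Since $\mu_j<2$, the terms with $l\ne1$ are nonnegative. The term with $l=1$ equals $|w_j|^2/(1-\mu_j)$. Lemma A.4 yields

$$E(u)\ge2\nu z+\sum_j\Big(\kappa(\mu_j)+\frac1{1-\mu_j}\Big)|w_j|^2\ge2\phi_\nu(x(e)).$$

These $\nu$ are dense in $[0,1)$, and $\phi_{-\nu}(x(e))\le\phi_\nu(x(e))$ because $z\ge0$. Proposition 2.1 gives $E(u)\ge2$, a contradiction.

Conversely, fix $r\in(0,1)$. By Proposition 4.2, some locally Lipschitz feedback $k$ sends $B_1$ into $B_r$ in time $\sqrt2$. Then $k_\lambda(t,x)=k(t/\lambda,\Delta_{1/\lambda}x)$ sends $B_\lambda$ into $B_{r\lambda}$ in time $\sqrt2\lambda$.

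From $x\ne0$, we apply $k_\lambda,k_{r\lambda},k_{r^2\lambda},\dots$ in succession, with $\lambda=\rho(x)$, resetting the clock at each stage. The origin is reached at time $S_x=\sqrt2\,\rho(x)/(1-r)$. Each stage depends continuously on $x$, and after $j$ stages the trajectory stays in $B_{3r^j\rho(x)}$. The planner is therefore continuous, including at $x=0$, where it is the constant path. We conclude by letting $r\to0$. ∎

## 6. Illustrative examples

### 6.1. The classical Brockett integrator

Take $\dot x_1=u_1$, $\dot x_2=u_2$ and $\dot x_3=x_1u_2-x_2u_1$, with $\tau=1$ and $r=0.05$. Every state of $B_1$ can reach the target in time $0.95$. By Theorem 4.3, the infimum of the horizons that a single closed loop can guarantee is $\sqrt2-0.05\approx1.364$, about 44% more.

The shape of a small target has little effect. Let $K\subset B_r$ be any compact neighborhood of the origin, for instance a Euclidean ball, with $r\le\tau/2$. By monotonicity in the target, the best worst-case time lies between $\sqrt2\,\tau-r$ and $\sqrt2\,\tau$.

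### 6.2. A generalized Brockett integrator and the unicycle

The six-dimensional system of [13, Sect. 5.3] is $\dot x_i=u_i$ for $i\le5$ and $\dot x_6=q(x)^\top u$, with

$$q(x)=\big(2/(2+x_4),\,-x_1,\,-\cos(x_1x_3),\,e^{x_2},\,x_1x_2x_6\big).$$

The bracket of its first two vector fields is $-\partial_{x_6}$. For small $\tau$, only a neighborhood of the origin matters. Outside such a neighborhood we cut off $q_3,q_4,q_5$, and we cut off $q_1$ as a function of $x_4$. This leaves the bracket unchanged and makes $G$ smooth and globally Lipschitz, so Theorem 5.1 applies. The near-optimality observed in [13] from one initial state therefore cannot hold uniformly over $B_\tau$, for small $\tau$ and target $B_{a\tau}$ with $0<a\le1/2$, whatever the degree of $V$.

Theorem 5.1 also applies to the unicycle $\dot x=(u_1\cos x_3,\,u_1\sin x_3,\,u_2)$ with $|u|\le1$.

## 7. Discussion

Time dependence removes Brockett's obstruction to stabilization, but it leaves an unavoidable delay, which we have computed. For the Brockett integrator, the closed loops of [13] are as fast in the worst case as any regular feedback, and requiring $V$ to be a near-optimal polynomial subsolution costs nothing more. The remaining delay cannot be reduced by raising the degree. It can be removed by leaving the class of regular feedbacks, as in [2, 14].

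Our results have some limits. We give no bound on the degree of $V$, and we do not claim that the cutting-plane algorithm of [13] returns this polynomial. For $r>\tau/2$, we only prove the upper bound. Our feedback also depends on $\tau$: the planner of Theorem 5.2 achieves a ratio close to $\sqrt2$ from all states by remembering one scalar, and we do not know whether a memoryless feedback can do the same. Finally, the constant remains to be determined for systems with several nonholonomic coordinates.

## References

1. A. Agrachev, A. Gentile, A. Lerario. Geodesics and horizontal-path spaces in Carnot groups. *Geom. Topol.* 19, 2015.
2. F. Ancona, A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 24, 2007.
3. R. Beals, B. Gaveau, P. Greiner. Hamilton-Jacobi theory and the heat kernel on Heisenberg groups. *J. Math. Pures Appl.* 79, 2000.
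4. A. Bellaïche. The tangent space in sub-Riemannian geometry. In *Sub-Riemannian Geometry*, Progr. Math. 144, Birkhäuser, 1996.
5. Z. Błaszczyk, J. Carrasquel. Topological complexity and efficiency of motion planning algorithms. arXiv:1607.00703.
6. R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser, 1983.
7. B. Christopherson, F. Jafari. Brockett openness profiles and gain-limited feedback stabilization. arXiv:2602.17847.
8. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern. Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations* 149, 1998.
9. J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5, 1992.
10. M. Jones, M. M. Peet. Polynomial approximation of value functions and nonlinear controller design with performance bounds. arXiv preprint, 2020.
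11. J.-B. Lasserre, D. Henrion, C. Prieur, E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J. Control Optim.* 47, 2008.
12. H.-Q. Li, Y. Zhang. Sub-Riemannian geometry on some step-two Carnot groups. arXiv:2102.09860.
13. A. Oustry, M. Tacchi. Minimal time nonlinear control via semi-infinite programming. arXiv:2307.00857.
14. C. Prieur, E. Trélat. Robust optimal stabilization of the Brockett integrator via a hybrid feedback. *Math. Control Signals Systems* 17, 2005.
15. E. P. Ryan. On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback. *SIAM J. Control Optim.* 32, 1994.
16. R. Vinter. Convex duality and nonlinear optimal control. *SIAM J. Control Optim.* 31, 1993.

## Appendix A. Technical lemmata

**Lemma A.1.** *Let $\mathcal K$ be a regular feedback, $S>\Theta(\mathcal K)$ and $r'>r$. There is a smooth feedback all of whose trajectories with $x(0)\in B_\tau$ meet $B_{r'}$ during $[0,S]$.*

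*Proof.* We use Cellina's approximate selections. For $j\ge1$, take a smooth, locally finite partition of unity $(\psi_i)$ on $\mathbb R^{n+1}$, with $\psi_i$ supported within distance $1/j$ of a point $(t_i,x_i)$. Choose $a_i\in\mathcal K(t_i,x_i)$ and set $k_j=\sum_i\psi_ia_i$.

If no $k_j$ is suitable, there are trajectories $x_j$ of $k_j$ from $B_\tau$ with $\rho(x_j)>r'$ on $[0,S]$. After extraction, $x_j$ converges uniformly to a trajectory $x$, and the controls $k_j(t,x_j(t))$ converge weakly to a control $u$ that generates $x$. Since $\mathcal K$ has closed graph and convex values in a compact set, the distance from $k_j(t,x_j(t))$ to $\mathcal K(t,x(t))$ tends to zero for each $t$. Mazur's lemma gives $u(t)\in\mathcal K(t,x(t))$ a.e. Thus $x$ is a trajectory of $\mathcal K$ from $B_\tau$ that avoids $K$ on $[0,S]$, a contradiction. ∎

**Lemma A.2.** *Let $X$ be compact and $\eta>0$. There is a smooth $\tilde v$ such that $|\tilde v-v|\le\eta$ and $|\nabla_G\tilde v|\le1+\eta$ on $X$.*

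*Proof.* This is Friedrichs' commutator argument. For $u\in U$, let $Y=G(\cdot)u$. By (2.2), the difference quotients of $v$ along the flow of $Y$ are bounded by $1$. Hence the distribution $Yv$ is a function bounded by $1$. For a standard mollifier $\omega_\sigma$,

$$Y(v\star\omega_\sigma)(x)-\big((Yv)\star\omega_\sigma\big)(x)=-\int\big(v(x')-v(x)\big)\operatorname{div}_{x'}\!\big[(Y(x)-Y(x'))\,\omega_\sigma(x-x')\big]dx'.$$

The divergence is supported in $\{|x'-x|\le\sigma\}$. Since $G$ is Lipschitz, its $L^1$ norm is bounded independently of $x$, $u$ and $\sigma$. By continuity of $v$, the right-hand side tends to zero uniformly on $X\times U$. We take $\tilde v=v\star\omega_\sigma$ with $\sigma$ small. ∎

**Lemma A.3.** *Let $u\in L^2([0,1],\mathbb R^m)$ steer (2.4) from $0$ to $x$. If no $\alpha_j\nu$ is a nonzero integer, then (2.5) holds.*

*Proof.* We proceed as in Hurwitz's proof of the isoperimetric inequality. Fix $j$, and write $a_l=\hat u_j(l)$ and $\mu=\alpha_j\nu$. Then

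$$w_j(s)=a_0s+\sum_{l\ne0}\frac{a_l}{2\pi il}\big(e^{2\pi ils}-1\big),\qquad2\pi\int_0^1\operatorname{Im}(\bar w_ju_j)=\sum_{l\ne0}\frac{|a_l|^2-2\operatorname{Re}(\bar a_0a_l)}l.$$

By Parseval's identity and completion of the squares, the contribution of the $j$-th plane to $E(u)-\nu z$ is

$$\Big(1-\sum_{l\ne0}\frac{\mu^2}{l(l-\mu)}\Big)|a_0|^2+\sum_{l\ne0}\Big(1-\frac\mu l\Big)\Big|a_l+\frac\mu{l-\mu}a_0\Big|^2.$$

Pairing $l$ with $-l$ shows that the first coefficient is $\kappa(\mu)$. We conclude using $a_0=w_j(1)$ and $\int_0^1|u_0|^2=|y|^2+\int_0^1|u_0-y|^2$. ∎

**Lemma A.4.** *For $\mu\in(0,2)\setminus\{1\}$, we have $\kappa(\mu)+\frac1{1-\mu}\ge2\kappa(\mu/2)$.*

*Proof.* Since $2\kappa(\mu/2)-\kappa(\mu)=\pi\mu/\sin\pi\mu$, we must show that

$$\frac1{1-\mu}\ge\frac{\pi\mu}{\sin\pi\mu}.$$

For $\mu<1$, this reads $\sin\pi\mu\ge\pi\mu(1-\mu)$. By symmetry it suffices to treat $\mu\le1/2$, where it follows from $\sin s\ge s-s^3/6$ and $\pi^2\mu/6\le1$.

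For $\mu>1$, both sides are negative, and the inequality reads $|\sin\pi\mu|\le\pi\mu(\mu-1)$. It follows from $|\sin\pi\mu|\le\pi(\mu-1)$. ∎
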